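# Pointwise Convergence of Coordinate Descent Methods for Minimizing Decomposable Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection methods minimize a sum of simple submodular functions by approximating the minimum norm base and thresholding its coordinates. Their known guarantees concern the Euclidean error, and they control an individual coordinate only after a number of passes that is polynomial in the size $n$ of the ground set. We ask how long the two coordinate descent methods of Ene and Nguyen take to make *every* coordinate accurate. In this measure, acceleration is an exponential improvement. For functions of bounded width, the accelerated method reaches pointwise error $\epsilon$ in $O(\epsilon^{-3/2}\log n)$ passes. The standard method can keep a coordinate frozen, with the wrong sign and a constant error, for $n^{\Omega(1)}$ passes. We also give a regularized accelerated method that needs $\tilde O(1/\epsilon)$ passes, which is nearly optimal among local algorithms.

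## 1 Introduction

Many of the submodular functions used in vision and machine learning are sums of simple terms. Here a term is simple if projecting onto its base polytope is cheap. Jegelka, Bach and Sra [12] showed how to minimize such a sum using only these projections. One approximates the minimum norm point $s^*$ of the base polytope of the sum, and labels each element $v$ by the sign of the estimate of $s^*_v$.

Ene and Nguyen [6] introduced two algorithms of this kind: a random coordinate descent method (RCDM) and an accelerated one (ACDM). Both converge linearly. By the analysis of Ene, Nguyen and Végh [7], halving the error takes $O(n^2)$ passes over the summands for RCDM and $O(n)$ passes for ACDM.

In practice the algorithms are stopped much earlier. The experiments in [7] use up to a thousand passes on images with more than $10^5$ pixels. In this range, the general sublinear bounds for coordinate descent control the error of an average element. The output, however, is a separate decision for each element, and an average bound does not say which decisions can be trusted. It is therefore natural to ask how many passes are needed until every coordinate is within $\epsilon$ of its limit.

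**Our contributions.** The natural scale for the error is the *width* $\Delta$, the largest amount by which the marginal value of one element can vary. For a cut function with arbitrary unary terms, $\Delta$ is twice the maximum weighted degree. For $\Delta\le 1$ we prove the following.

- RCDM can need $\Omega(n^{1/17})$ passes to reach pointwise error below $1/16$, even with two summands (Theorem 2). The offending coordinate does not move during this time, so averaging the iterates does not help.
- ACDM, with no modification, has pointwise error $O((\log n/T)^{2/3})$ after $T$ passes of an epoch, with high probability (Theorem 7). This holds for any number of arbitrary submodular summands.
- With a small quadratic regularizer, $\tilde O(1/\epsilon)$ passes suffice for pointwise error $\epsilon$ (Theorem 9). Every local algorithm needs $\Omega(\epsilon^{-1}\log(\epsilon n))$ passes (Proposition 12).

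For a small constant $\epsilon$, the two algorithms are thus separated exponentially, although their Euclidean bounds differ only quadratically. We do not know whether the exponent $2/3$ is tight for ACDM, and we have not optimized the exponent $1/17$.

**Related work.** Nishihara, Jegelka and Jordan [14] proved linear convergence of alternating projections in the Euclidean norm. Flow and cutting plane methods [1, 5] solve the problem to high accuracy with heavier machinery, and they are most effective when the summands have small supports.

Pointwise error has been studied for particular functions. In the dense subgraph decomposition, $s^*_v$ is the local density of the vertex $v$. The analyses of FISTA, Greedy++ and ACDM for this problem [10, 11, 13] pass through the Euclidean norm, and their pass counts are polynomial in the size of the graph.

Two earlier pointwise results depend only logarithmically on the dimension, and they are the closest to ours. Thorup [16] showed that greedy tree packing approximates the ideal load of every edge, with a number of trees that is quadratic in $1/\epsilon$. His algorithm is a Frank–Wolfe method on the graphic matroid [11]. Christiansen, van der Hoog and Rotenberg [4] showed that an approximately fair orientation approximates every local density, and our Lemma 10 is in the same spirit. Sherman's area convexity [15] gives a $1/\epsilon$ dependence for the largest coordinate, that is, for the maximum density [13]. His coupling of exponential weights with squared coordinates resembles the potential in Section 3.

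### 1.1 Preliminaries and Background

Let $V$ be a ground set of size $n\ge2$. Let $F=\sum_{i=1}^rF_i$, where each $F_i:2^V\to\mathbb R$ is submodular and $F_i(\emptyset)=0$. The base polytope of such a function $G$ is
$$B(G)=\{y\in\mathbb R^V: y(S)\le G(S)\text{ for all }S\subseteq V,\ y(V)=G(V)\}.$$
Let $\mathcal Y=\prod_iB(F_i)$. For $y=(y^{(1)},\dots,y^{(r)})$, write $s(y)=\sum_iy^{(i)}$. The algorithms of [6] solve
$$\min_{y\in\mathcal Y}\ g(y),\qquad g(y)=\|s(y)\|^2. \tag{Prox-DSM}$$
Fix an optimal solution $y^*$. Then $s^*=s(y^*)$ is the unique minimum norm point of $B(F)$. The *pointwise error* of $y$ is $\|s(y)-s^*\|_\infty$. A *pass* consists of $r$ iterations, and it costs $r$ projections in expectation.

We use the following standard facts [2, 9].

- **(F1)** A point $y\in B(G)$ minimizes $\langle a,\cdot\rangle$ over $B(G)$ if and only if $y(S)=G(S)$ for every sublevel set $S$ of $a$.
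- **(F2)** The point $y^{*(i)}$ minimizes $\langle s^*,\cdot\rangle$ over $B(F_i)$, and $s^*$ minimizes it over $B(F)$.
- **(F3)** The sets $\{v:s^*_v<0\}$ and $\{v:s^*_v\le0\}$ are the smallest and the largest minimizers of $F$.
- **(F4)** The polytope $-B(G)$ is the base polytope of the submodular function $S\mapsto G(V\setminus S)-G(V)$.

Suppose that $y$ has pointwise error at most $\epsilon$. By (F3), an element with $s(y)_v<-\epsilon$ belongs to every minimizer, and an element with $s(y)_v>\epsilon$ belongs to none.

As $y$ ranges over $B(F_i)$, the coordinate $y_v$ ranges over an interval of length $\Delta_i(v)=F_i(\{v\})+F_i(V\setminus\{v\})-F_i(V)$. Define
$$\Delta=\max_v\sum_i\Delta_i(v),\qquad \sigma=\max_v\Big(\sum_i\Delta_i(v)^2\Big)^{1/2}\le\Delta .$$
The width $\Delta$ depends neither on the decomposition of $F$ nor on its modular part.

Our upper bounds use submodularity through the following inequality.

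**Lemma 1.** *Suppose that $y$ minimizes $\langle a,\cdot\rangle$ and $y'$ minimizes $\langle b,\cdot\rangle$ over $B(G)$. For every $\lambda>0$,*
$$\sum_ve^{\lambda(a_v-b_v)}(y_v-y'_v)\le0 .$$

Inequalities of this type are classical in the theory of completely accretive operators [3]. Appendix A gives a short proof.

## 2 Lower Bound for the Random Coordinate Descent Algorithm

An iteration of RCDM picks a uniformly random block $i$ and sets
$$y^{(i)}\leftarrow\Pi_{B(F_i)}\big(y^{(i)}-s(y)\big),$$
where $\Pi$ denotes Euclidean projection. The new value is the unique minimizer of $g$ over block $i$. Let $y_k$ be the point after $k$ iterations.

**Theorem 2.** *For every $N\ge1$ there is an instance with $r=2$, $\Delta\le1$ and $n=O(N^{17})$, together with a starting point $y_0\in\mathcal Y$ and an element $v$, such that the following hold.*

1. *Each $F_i$ is a weighted cut function plus a modular function.*
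2. *For every choice of blocks, $s(y_k)_v=s(y_0)_v$ for all $k\le N$.*
3. *The numbers $s(y_0)_v$ and $s^*_v$ have opposite signs, and each has absolute value at least $1/32$.*

**Outline of the analysis.** We prescribe a trajectory and verify that it satisfies the optimality conditions of every update. The building block is a *pump*, a network that keeps one node oscillating while it drives a periodic flow through an outgoing arc. A pump of amplitude about $1/N$ can be built directly. The main step combines several pumps into one whose amplitude is $4/3$ times larger. After $O(\log N)$ such steps the amplitude is constant. Three pumps running out of phase then hold a node at a wrong value.

A *network* has nodes and arcs. A node $u$ has a positive integer *mass* $m_u$ and a real *offset* $b_u$. An arc $e$ has a *colour* in $\{1,2\}$ and a compact interval $I_e$. A *flow* $f$ assigns a value $f_e\in I_e$ to each arc, and it gives the node $u$ the *level*
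$$x_u=b_u+\frac{\text{flow into }u-\text{flow out of }u}{m_u}.$$
The *width* of $u$ is $\frac1{m_u}\sum_{e\ni u}|I_e|$. An arc $e=(u,v)$ is *balanced* if
$$x_u>x_v\ \Rightarrow\ f_e=\max I_e,\qquad x_u<x_v\ \Rightarrow\ f_e=\min I_e .$$
Odd steps have colour 1 and even steps have colour 2. A *run of length $N$* is a sequence of flows $f(0),\dots,f(N)$ with two properties:

- For $j\ge1$, the flows $f(j)$ and $f(j-1)$ differ only on arcs that have the colour of step $j$.
- For $j\ge0$, all arcs that have the colour of step $j$ are balanced in $f(j)$.

**Lemma 3.** *A network whose nodes have width at most 1 defines an instance with $r=2$, $\Delta\le1$ and $n=\sum_um_u$, in which each $F_i$ is a cut function plus a modular function. A run defines points $y(0),\dots,y(N)\in\mathcal Y$ such that the coordinates of $s(y(j))$ are the levels at step $j$. If RCDM starts at $y(0)$, then $y_k\in\{y(0),\dots,y(k)\}$ for all $k\le N$.*

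**Proof:** Replace each node $u$ by $m_u$ elements. Replace each arc $e=(u,v)$ by all $m_um_v$ arcs between the corresponding elements, each with interval $I_e/(m_um_v)$. Let $B(F_i)$ be the set of net inflow vectors of the flows on the arcs of colour $i$, translated by the offsets when $i=2$. This set is a Minkowski sum of segments parallel to vectors $\mathbf 1_v-\mathbf 1_u$. It is therefore the base polytope of a cut function plus a modular function. At a copy of $u$, the sum $\Delta_1+\Delta_2$ equals the width of $u$.

Define $y(j)$ by spreading $f(j)$ evenly over the copies of each arc. The derivative of $g$ with respect to the flow on a copy of $(u,v)$ is $2(x_v-x_u)$. Hence balance of the arcs of colour $i$ is the first-order optimality condition for block $i$. The block minimizer is unique. So at $y(j)$, updating the block with the colour of step $j$ changes nothing, and updating the other block gives $y(j+1)$. $\square$

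We describe runs by listing levels and flows. Suitable offsets exist whenever *conservation* holds: in each step, $m_u$ times the change of $x_u$ equals the change of the net inflow of $u$. Three operations preserve runs:

- adding a constant to all levels;
- adding a constant to the flow and the interval of one arc;
- negating all levels, flows and intervals.

Most of our sequences have period six. We number the steps of one colour cyclically by *phases* $1,2,3$, and we record the values at these steps as a triple. A flow given by a triple keeps its value during the steps of the other colour, and its interval is the range of the triple. A *pattern* is a non-constant triple $\pi\in\{0,1\}^3$.

Fix $N$. A *pump* with *lift* $A>0$, integer *size* $m\ge1$, colour $i$ and pattern $\pi$ is a network with a run of length $N$ that has the following properties.

- It has an *output node* of mass $m$, whose levels at the steps of colour $i$ are $A\pi$.
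- An *output arc* of colour $i$ leaves this node and carries the flow $2mA\pi$. This arc has no head yet, and it is exempt from the balance condition.
- Every node has width at most 1, counting the output arc.

Let $c(A)$ be the least number such that, for every size $m$, colour and pattern, there is a pump of lift $A$ with total mass at most $m\,c(A)$. Small lifts are obtained by a direct construction, given in Appendix B.

**Lemma 4.** *If $A\le1/(9N)$, then $c(A)\le28N^2$.*

The next lemma describes the flows that pumps can feed into a node. We write $\operatorname{osc}\phi=\max\phi-\min\phi$.

**Lemma 5.** *Suppose that a node $v$ has levels $(w_1,w_2,w_3)$ at the steps of colour $i$. Let $\phi$ be a triple of integer multiples of $2A$ such that*
$$\phi_t>\phi_{t'}\ \Rightarrow\ w_t-w_{t'}\le A. \tag{1}$$
*Then we can attach to $v$ pumps of lift $A$, colour $i$ and total size $\operatorname{osc}\phi/(2A)$, so that their output arcs are balanced and together carry $\phi-\min\phi$. The intervals of these arcs have total length $\operatorname{osc}\phi$.*

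**Proof:** Write $\phi-\min\phi$ as a sum of at most two terms $2mA\pi$, where each $\pi$ is the indicator of an upper level set of $\phi$. For each term take a pump with size $m$ and pattern $\pi$, and add $\alpha=\min\{w_t:\pi_t=0\}$ to all of its levels. If $\pi_t=0$, the output node has level $\alpha\le w_t$ and the flow is minimal. If $\pi_t=1$, it has level $\alpha+A$, which is at least $w_t$ by (1), and the flow is maximal. So the arc is balanced. $\square$

We now come to the amplification step.

**Lemma 6.** *If $A\le1/8$, then $c(A)\le73+70\,c(3A/4)$.*

**Proof:** By renumbering the phases and negating, it suffices to treat the pattern $\pi=(0,1,0)$. Let $i$ be the colour and $m$ the size. We use an output node $u$ of mass $m$, two nodes $p,q$ of mass $36m$, and arcs $(p,u)$ and $(q,u)$ of colour $i$. Each of $p$ and $q$ also receives a feed in each colour.

The table lists one period. Columns $1,2,3$ are the steps of colour $i$, and columns $1',2',3'$ are the steps of the other colour. Levels are in units of $A/12$. Flows are in units of $3mA$, so one unit of flow moves $p$ or $q$ by one unit of level.

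| step | $1'$ | $1$ | $2'$ | $2$ | $3'$ | $3$ |
|---|---|---|---|---|---|---|
| **level of $u$** | 0 | 0 | 0 | 12 | 12 | 0 |
| **level of $p$** | 4 | 0 | 13 | 12 | 4 | 9 |
| feed of $p$, colour $i$ | 5 | 0 | 0 | 0 | 0 | 5 |
| feed of $p$, other colour | 0 | 0 | 13 | 13 | 5 | 5 |
| flow on $(p,u)$ | 1 | 0 | 0 | 1 | 1 | 1 |
| **level of $q$** | 8 | 3 | 8 | 12 | −1 | 0 |
| feed of $q$, colour $i$ | 4 | 0 | 0 | 4 | 4 | 4 |
| feed of $q$, other colour | 8 | 8 | 13 | 13 | 0 | 0 |
| flow on $(q,u)$ | 0 | 1 | 1 | 1 | 1 | 0 |

*Conservation.* In every column, the net inflow of $p$ equals its level, and the net inflow of $q$ equals its level plus 4. The node $u$ receives $3mA(1+\pi)$ and sends out $2mA\pi$. Its net inflow is thus a constant plus $m\cdot A\pi$, as required.

*Balance.* At the steps of colour $i$, the levels of $p$ and $u$ differ only in phase 3. There $p$ is higher and the flow on $(p,u)$ is maximal. The levels of $q$ and $u$ differ only in phase 1. There $q$ is higher and the flow on $(q,u)$ is maximal.

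*Feeds.* We check (1) for the lift $3A/4$, which is 9 units of level.

- In colour $i$, the node $p$ has levels $(0,12,9)$ and feed $(0,0,5)$. The relevant differences are $9-0$ and $9-12$.
- In colour $i$, the node $q$ has levels $(3,12,0)$ and feed $(0,4,4)$. The relevant differences are $12-3$ and $0-3$.
- In the other colour, the levels are $(4,13,4)$ and $(8,8,-1)$, and all differences are at most 9.

The unit of flow equals $2m\cdot2(3A/4)$. Lemma 5 therefore supplies the four feeds using pumps of lift $3A/4$ and total size $2m(5+13+4+13)=70m$.

Finally, the three new nodes have total mass $73m$. Their widths are $8A$, $19A/12$ and $18A/12$, all at most 1. $\square$

**Proof of Theorem 2:** Let $A=1/8$, and consider runs of length $N+4$. We apply Lemma 6 $J$ times, where $(4/3)^J=O(N)$, and then Lemma 4. Since $70<(4/3)^{15}$, we get $c(A)=O(70^JN^2)=O(N^{17})$.

Take such a pump with lift $A$, size 1, colour 2 and pattern $(0,1,0)$. Make three identical copies of its network, and start them at steps $0$, $2$ and $4$ of its run. At each step of colour 2, exactly one output node has level $A$ and sends the flow $2A$. The other two have level 0 and send nothing.

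Add two nodes $v^+$ and $v^-$ of mass 1, with offsets $0$ and $-A$. Split each output arc into two arcs with interval $[0,A]$, one ending at $v^+$ and one at $v^-$, each carrying half of the flow. Both new nodes have width $3A$ and constant inflow $A$. So $v^+$ stays at level $A$ and $v^-$ stays at level 0. All six arcs are balanced, and we obtain a run of length $N$. Apply Lemma 3 to this run.

The instance is invariant under permuting the three copies, and $s^*$ is unique. Hence $s^*$ has the same value $\beta$ on the three output nodes. In a flow that realizes $y^*$, every arc is balanced.

- Suppose that $\beta\le A/2$. If $s^*_{v^+}>A/2$, then all three arcs into $v^+$ are empty, which gives $s^*_{v^+}=0$, a contradiction. So $s^*_{v^+}\le A/2$.
- Suppose that $\beta>A/2$. If $s^*_{v^-}<A/2$, then all three arcs into $v^-$ are full, which gives $s^*_{v^-}=2A$, a contradiction. So $s^*_{v^-}\ge A/2$.

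In either case, some $v\in\{v^+,v^-\}$ has a constant level that differs from $s^*_v$ by at least $A/2=1/16$. Adding the same constant to all offsets shifts the run and $s^*$ by that constant. We choose it so that the level of $v$ and $s_v^*$ are symmetric about zero. $\square$

The same behaviour occurs from the starting point $0$ suggested in [6]. Replace $(F_1,F_2)$ by $(F_1-y_0^{(1)},F_2+y_0^{(1)})$. Then RCDM stays at $0$ until it first picks block 2, and at that moment it joins the run.

## 3 Upper Bound for the Accelerated Coordinate Descent Algorithm

Each epoch of ACDM runs the APPROX algorithm of Fercoq and Richtárik [8] for $\Theta(n\sqrt r)$ passes, starting from the output of the previous epoch.

> **One epoch of ACDM.** Start with $z_0\in\mathcal Y$, $u_0=0$ and $\theta_0=1/r$. In iteration $k=0,1,\dots$:
>
> 1. Put each block in $R_k$ independently with probability $1/r$.
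> 2. Let $\bar s_k=s(\theta_k^2u_k+z_k)$, and let $t_k^{(i)}$ minimize $\langle2\bar s_k,t\rangle+2r\theta_k\|t\|^2$ subject to $z_k^{(i)}+t\in B(F_i)$.
> 3. For $i\in R_k$, set $z_{k+1}^{(i)}=z_k^{(i)}+t_k^{(i)}$ and $u_{k+1}^{(i)}=u_k^{(i)}-\frac{1-r\theta_k}{\theta_k^2}t_k^{(i)}$. Leave the other blocks unchanged.
> 4. Define $\theta_{k+1}>0$ by $\theta_{k+1}^{-2}-\theta_{k+1}^{-1}=\theta_k^{-2}$.
>
> The current solution is $y_{k+1}=\theta_k^2u_{k+1}+z_{k+1}$.

The algorithm computes $t_k^{(i)}$ only for $i\in R_k$, but the analysis uses it for every $i$. Step 4 gives $\theta_{k+1}^{-1}\ge\theta_k^{-1}+1/2$, and so $\theta_{K-1}\le2/K$.

**Theorem 7.** *Let $\delta\in(0,1)$ and $L=\ln(2n/\delta)$. Run $K=rT$ iterations from any $z_0\in\mathcal Y$, where $T\ge L$. With probability at least $1-\delta$,*
$$\|s(y_K)-s^*\|_\infty=O\big(\Delta\,(L/T)^{2/3}\big).$$

All implicit constants in this section are absolute.

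**Outline of the analysis.** We track a soft maximum of the errors. Lemma 1 shows that its expected change has no positive first-order term. We add a multiple of the squared distance from $z_k$ to $y^*$, taken separately at each element, to the exponent. This cancels the second-order term as well. The remaining third-order term produces the exponent $2/3$.

The algorithm commutes with scaling, so we assume $\Delta=1$. Define
$$d_k^{(i)}=z_k^{(i)}-y^{*(i)},\qquad D_k=\sum_id_k^{(i)},\qquad Q_k(v)=\sum_id_k^{(i)}(v)^2,$$
$$M_k=s(u_k)+(\theta_k^{-2}-\theta_k^{-1})D_k,\qquad W_k=M_k+\theta_k^{-1}D_k .$$
We have $|D_k(v)|\le1$ and $0\le Q_k(v)\le1$. The update rules give
$$W_k=\frac{\bar s_k-s^*}{\theta_k^2},\qquad M_{k+1}=\frac{s(y_{k+1})-s^*}{\theta_k^2}=W_k+\frac r{\theta_k}\sum_{i\in R_k}t_k^{(i)}. \tag{2}$$
Fix $\eta\in(0,1]$, and let $\lambda=\eta\,\theta_{K-1}/r$. Let $h_k=\lambda r/\theta_k$ for $k\ge0$, and let $h_{-1}=0$. The sequence $h_k$ is increasing, and $h_{K-1}=\eta$. The potential is
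$$\Psi_k=\sum_v\exp\big(\lambda M_k(v)+h_{k-1}^2Q_k(v)\big).$$

**Lemma 8.** *For $0\le k<K$, conditioned on the first $k$ iterations,*
$$\mathbb E[\Psi_{k+1}]\le\exp\big(h_k^2-h_{k-1}^2+O(h_k^3/r)\big)\,\Psi_k .$$

**Proof:** Write $h=h_k\le1$ and $w_v=\exp(\lambda W_k(v))$. For a given element $v$, abbreviate $t_i=t_k^{(i)}(v)$ and $d_i=d_k^{(i)}(v)$. Each of $t_i$, $d_i$ and $d_i+t_i$ is the difference between the $v$-th coordinates of two points of $B(F_i)$. Therefore
$$\sum_i|t_i|\le1,\qquad\sum_i|d_i|\le1,\qquad\sum_i|d_i+t_i|\le1. \tag{3}$$

By first-order optimality, $z_k^{(i)}+t_k^{(i)}$ minimizes $\langle\bar s_k+2r\theta_kt_k^{(i)},\cdot\rangle$ over $B(F_i)$. By (F2), we may apply Lemma 1 to this point and $y^{*(i)}$, with the parameter $\lambda/\theta_k^2$. Summing over $i$ and using (2), we obtain
$$\sum_vw_vH_v\le0,\qquad\text{where }H_v=\sum_ie^{2ht_i}(d_i+t_i). \tag{4}$$
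By (3), we have $|H_v|\le e^2$ and
$$hH_v=hD_k(v)+h\sum_it_i+2h^2\sum_it_i(d_i+t_i)+O(h^3). \tag{5}$$

By (2), the term of $v$ in $\Psi_{k+1}$ equals
$$w_v\,e^{h^2Q_k(v)}\prod_{i\in R_k}e^{\xi_i},\qquad\text{where }\xi_i=ht_i+h^2(2d_it_i+t_i^2).$$
Let $X=\sum_i(e^{\xi_i}-1)$. The blocks are sampled independently, so
$$\mathbb E\prod_{i\in R_k}e^{\xi_i}=\prod_i\Big(1+\frac{e^{\xi_i}-1}r\Big)\le e^{X/r}.$$
Since $|\xi_i|\le3h|t_i|$, a Taylor expansion and (3) give
$$X=h\sum_it_i+h^2\sum_i\Big(2d_it_i+\frac32t_i^2\Big)+O(h^3).$$
In particular $X=O(h)$. By the Cauchy–Schwarz inequality, $X^2\le h^2r\sum_it_i^2+O(h^3)$. Hence
$$\begin{aligned}
e^{X/r}&\le1+\frac Xr+\frac{X^2}{2r^2}+O(h^3/r)\\
&\le1+\frac1r\Big(h\sum_it_i+2h^2\sum_it_i(d_i+t_i)\Big)+O(h^3/r)\\
&=1-\frac hrD_k(v)+\frac hrH_v+O(h^3/r)\\
&\le e^{-hD_k(v)/r}+\frac hrH_v+O(h^3/r).
\end{aligned}$$
The third line uses (5).

Now multiply by $w_ve^{h^2Q_k(v)}$ and sum over $v$. We have $w_ve^{-hD_k(v)/r}=e^{\lambda M_k(v)}$, so $w_v=O(e^{\lambda M_k(v)})$. We also have $e^{h^2Q_k(v)}=1+O(h^2)$. It follows that
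$$\mathbb E[\Psi_{k+1}]\le\big(1+O(h^3/r)\big)\sum_ve^{\lambda M_k(v)+h^2Q_k(v)}+\frac hr\sum_vw_vH_v .$$
The last sum is at most zero by (4). Since $Q_k(v)\le1$, the first sum is at most $\exp(h_k^2-h_{k-1}^2)\Psi_k$. $\square$

**Proof of Theorem 7:** We have $\lambda M_0(v)\le\lambda r^2=h_0\le1$, so $\Psi_0\le en$. Lemma 8 then gives
$$\mathbb E[\Psi_K]\le n\exp\big(2+O(\eta^3T)\big).$$
By Markov's inequality, with probability at least $1-\delta/2$, every element satisfies $\lambda M_K(v)\le L+2+O(\eta^3T)$. In that case, (2) yields
$$s(y_K)_v-s^*_v=\frac{r\theta_{K-1}}\eta\,\lambda M_K(v)\le\frac2{\eta T}\big(L+2+O(\eta^3T)\big).$$
For $\eta=(L/T)^{1/3}$, the right-hand side is $O((L/T)^{2/3})$.

Negating the polytopes and the starting point negates all of the iterates. By (F4), the same bound therefore holds for $s^*_v-s(y_K)_v$, again with probability at least $1-\delta/2$. $\square$

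On the instance of Theorem 2, ACDM thus gives the element $v$ its correct sign after $O(\log n)$ passes, with high probability.

## 4 Regularized Accelerated Coordinate Descent Algorithm

If the target accuracy is known in advance, the dependence on it can be improved, and $\Delta$ can be replaced by $\sigma$. Fix $y_0\in\mathcal Y$ and $0<\epsilon\le\sigma$, and define
$$\mu=\frac{\epsilon^2}{36\,\sigma^2\ln n},\qquad g_\mu(y)=g(y)+\mu\|y-y_0\|^2 .$$
Let $\hat y$ be the minimizer of $g_\mu$ over $\mathcal Y$.

> **Regularized ACDM.**
>
> 1. Let $y_1$ minimize $\langle\nabla g(y_0),y\rangle+(r+\mu)\|y-y_0\|^2$ over $\mathcal Y$.
> 2. Starting from $y_1$, run $\lceil\log_2(4rn\sigma^2/(\delta\epsilon^2))\rceil$ epochs of $\lceil5r/\sqrt\mu\rceil$ iterations each. In every iteration, add $\mu\|z_k^{(i)}+t-y_0^{(i)}\|^2$ to the objective that defines $t_k^{(i)}$.

The first step costs one projection per block, and every later block update is still a single projection.

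**Theorem 9.** *With probability at least $1-\delta$, the output of regularized ACDM has pointwise error at most $\epsilon$. The number of passes is*
$$O\Big(\frac{\sigma\sqrt{\log n}}\epsilon\,\log\frac{nr\sigma}{\epsilon\delta}\Big).$$

The key point is that the regularizer moves every coordinate of the optimum only slightly.

**Lemma 10.** $\|s(\hat y)-s^*\|_\infty\le\epsilon/2$.

**Proof:** Let $x=s(\hat y)-s^*$ and $\lambda=\sigma^{-1}\sqrt{\ln n/\mu}$. For a given $v$, let $t_i$ and $d_i$ be the $v$-th coordinates of $\hat y^{(i)}-y_0^{(i)}$ and $\hat y^{(i)}-y^{*(i)}$. Both have absolute value at most $\Delta_i(v)$.

The point $\hat y^{(i)}$ minimizes $\langle s(\hat y)+\mu(\hat y^{(i)}-y_0^{(i)}),\cdot\rangle$ over $B(F_i)$. By Lemma 1 and (F2),
$$\sum_ve^{\lambda x_v}\sum_ie^{\lambda\mu t_i}d_i\le0 .$$
We have $|\lambda\mu t_i|\le\sqrt{\mu\ln n}\le1$, and so $|e^{\lambda\mu t_i}-1|\le2\lambda\mu|t_i|$. The inner sum is therefore at least $x_v-2\lambda\mu\sigma^2$.

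Let $p$ be the probability vector with $p_v\propto e^{\lambda x_v}$. We have shown that $\langle p,x\rangle\le2\lambda\mu\sigma^2$. On the other hand,
$$\lambda\langle p,x\rangle=\ln\sum_ve^{\lambda x_v}+\sum_vp_v\ln p_v\ge\lambda\max_vx_v-\ln n .$$
Thus $\max_vx_v\le(\ln n)/\lambda+2\lambda\mu\sigma^2=3\sigma\sqrt{\mu\ln n}=\epsilon/2$. The bound for $-x$ follows from (F4). $\square$

The regularizer is convex and separable over the blocks, so the analysis of APPROX covers it. The smoothness assumption that this analysis needs for $g$ is verified in [6, Lemma 7].

**Theorem 11** ([8, Theorem 3]). *An epoch of $K$ iterations started at $z\in\mathcal Y$ returns a point $y\in\mathcal Y$ with*
$$\mathbb E[g_\mu(y)-g_\mu(\hat y)]\le\frac{4r^2}{(K-1+2r)^2}\Big(\big(1-\tfrac1r\big)\big(g_\mu(z)-g_\mu(\hat y)\big)+2\|z-\hat y\|^2\Big).$$

**Proof of Theorem 9:** Expanding the quadratic $g_\mu$ around its minimizer gives, for all $y\in\mathcal Y$,
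$$g_\mu(y)-g_\mu(\hat y)\ge\|s(y)-s(\hat y)\|^2+\mu\|y-\hat y\|^2. \tag{6}$$
Since $\mu\le1$, Theorem 11 and (6) show that each epoch multiplies the expected gap by at most $\frac{4\mu}{25}(1+\frac2\mu)\le\frac12$.

The function $g(y_0)+\langle\nabla g(y_0),y-y_0\rangle+(r+\mu)\|y-y_0\|^2$ lies between $g_\mu(y)$ and $g_\mu(y)+r\|y-y_0\|^2$, and $y_1$ minimizes it. Hence the initial gap satisfies
$$g_\mu(y_1)-g_\mu(\hat y)\le r\|\hat y-y_0\|^2\le rn\sigma^2.$$
So the expected gap of the output $y$ is at most $\delta\epsilon^2/4$. By Markov's inequality and (6), we have $\|s(y)-s(\hat y)\|\le\epsilon/2$ with probability at least $1-\delta$. Lemma 10 completes the proof. $\square$

For example, the dense subgraph decomposition of a graph with $m$ edges and maximum degree $d$ has one summand per edge, and $\sigma=\sqrt d$. Theorem 9 approximates all local densities to additive error $\epsilon$ using $\tilde O(m\sqrt d/\epsilon)$ projections onto segments.

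We finish with a lower bound. Consider the cut function of a fixed graph plus a modular term $b$. Call an algorithm *local* if the distribution of its estimate of $s^*_v$ after $k$ rounds depends on $b$ only through the entries within distance $k$ of $v$. Suppose that the graph is decomposed into matchings, as in the experiments of [6], and that the initial flow is zero. Then all three algorithms above are local, with one round per iteration.

**Proposition 12.** *For all integers $\ell,J\ge1$ there is an unweighted tree with $n\le2^{J+1}\ell$ vertices that is a union of three matchings and has the following property. Any local algorithm that, for every $b$, achieves pointwise error less than $1/(4\ell)$ with probability greater than $1/2$ needs at least $J\ell$ rounds.*

**Proof:** Take the complete binary tree of depth $J$ and replace each edge by a path of $\ell$ edges. If $b=0$, then $s^*=0$.

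Now let $b$ be 2 on the leaves and 0 elsewhere. On each path, send the flow $\frac12+\frac j{2\ell}$ towards the root along the $j$-th edge from the top. This gives a point $s\in B(F)$ whose coordinates are all at least $1/(2\ell)$. Let $S$ be the set on which $s^*$ is smallest. By (F1) and (F2), $s^*(S)=F(S)\ge s(S)$. Hence all coordinates of $s^*$ are at least $1/(2\ell)$.

With fewer than $J\ell$ rounds, the estimate at the root has the same distribution in both instances. It cannot be within less than $1/(4\ell)$ of each of the two values with probability greater than $1/2$. $\square$

These instances have $r=3$ and $\Delta\le6$, so local algorithms need $\Omega(\epsilon^{-1}\log(\epsilon n))$ passes. Among local algorithms, Theorem 7 is therefore optimal for a small constant $\epsilon$, and Theorem 9 is optimal within a factor $O(\sqrt{\log n})$ for all small $\epsilon\ge n^{-1/2}$.

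## A Proof of Lemma 1

For real numbers $\alpha$ and $\gamma$, let $S=\{v:a_v\le\alpha+\gamma\}$ and $S'=\{v:b_v\le\alpha\}$. By (F1) and submodularity,
$$y(S)+y'(S')=G(S)+G(S')\ge G(S\cup S')+G(S\cap S')\ge y(S\cup S')+y'(S\cap S').$$
Thus $(y-y')(S'\setminus S)\le0$. An element $v$ lies in $S'\setminus S$ exactly when $b_v\le\alpha<a_v-\gamma$. Integrating over $\alpha$ gives
$$\sum_v(a_v-b_v-\gamma)_+\,(y_v-y'_v)\le0 .$$
Multiply by $\lambda^2e^{\lambda\gamma}$ and integrate over $\gamma$. Since $\lambda^2\int_{\mathbb R}(x-\gamma)_+e^{\lambda\gamma}\,d\gamma=e^{\lambda x}$, the lemma follows. $\square$

## B Proof omitted from Section 2

**Proof of Lemma 4:** Let $i$, $m$ and $\pi$ be the colour, size and pattern. The output node $u$ has mass $m$. It has levels $A\pi$ at the steps of colour $i$, and it does not move at the other steps. Conservation requires its inflow to be $3mA\pi$ plus a constant. So the inflow must jump by $\pm3mA$ at certain steps $j_0\in\{1,\dots,N\}$ of colour $i$.

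We attach a separate gadget for each jump. It suffices to describe an upward jump. For a downward jump, replace each level $x$ in the gadget by $A-x$ and negate its flows.

The gadget has a node $p$ of mass $3m$ and two reservoirs $p^+,p^-$ of mass $12Nm$. The arcs $(p,p^-)$ and $(p,u)$ have colour $i$, and the arc $(p^+,p)$ has the other colour. Before step 0, the level of $p^+$ is $3A$, and the levels of $p$ and $p^-$ are $-A$. The steps $j=0,\dots,N$ act as follows.

- If $j$ has the other colour, the flow on $(p^+,p)$ changes so that the levels of its endpoints become equal.
- If $j$ has colour $i$ and $j<j_0$, the flow on $(p,p^-)$ changes so that the levels of its endpoints become equal.
- If $j=j_0$, the flow on $(p,u)$ rises from 0 to $3mA$. This lowers the level of $p$ by $A$.
- If $j$ has colour $i$ and $j>j_0$, nothing changes.

The interval of each arc is the smallest one that contains all of its flow values.

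By induction on $j$, all levels stay in $[-A,3A]$, and moreover $x_{p^+}\ge2A$ and $x_{p^-}\le0$. Indeed, an equalization moves a reservoir by at most $4A/(4N+1)<A/N$, and each reservoir takes part in at most $N$ equalizations. Consequently $x_p\ge2A$ after every step of the other colour. At the steps of colour $i$, we have $x_p\le0$ before $j_0$ and $x_p\ge A$ from $j_0$ on.

We now check balance. The arc $(p^+,p)$ has equal levels at the steps of its colour, and so does $(p,p^-)$ before $j_0$. The flow on $(p,p^-)$ never decreases, so it is maximal from $j_0$ on, when $p$ is the higher endpoint. The arc $(p,u)$ is empty before $j_0$, when $x_p\le0\le x_u$. It is full from $j_0$ on, when $x_p\ge A\ge x_u$.

An equalization changes a flow by at most $3m\cdot4A$. So $p$ has width at most $8NA+A\le1$, and the reservoirs have smaller width. There are at most $N$ gadgets, so $u$ has width at most $2A+3NA\le1$. The total mass is at most $m+N(3m+24Nm)\le28N^2m$. $\square$
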